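# A Short Regret Analysis of Greedy Subset Selection for Demand Response: A Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

In demand response, a distributor company repeatedly asks a subset of consumers to reduce their load while learning how reliably they respond. Jain and Gujar (2020) proposed the bandit algorithm GLS-MAB for this task. Their main regret theorem states that its regret against a greedy benchmark is $O(\sqrt T)$. We show that this theorem is false as stated: three agents and a constant shortage can produce linear regret. We then reverse one sign in the algorithm and let it add at most one further agent. For the modified algorithm we give a short proof of $O(\sqrt T)$ regret against the same benchmark, for every bounded sequence of shortages. Like the original analysis, it assumes known costs and distinct greedy scores. Under the same assumptions, the unmodified algorithm has regret $O(\log T)$ if the shortages stay a fixed distance from a certain finite set, and $O(\sqrt{T\log T})$ if they are i.i.d. with a bounded density. The latter rate cannot be improved in general.

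## Introduction

A *smart grid* lets a distributor company meet a shortage by paying consumers, or *agents*, to use less electricity. Each agent has a cost per unit reduction (CPR). It delivers a requested reduction with some probability, its acceptance rate (AR). The company does not know the ARs, and it observes only the agents it selects.

For known ARs, Jain and Gujar (2020) select agents by Greedy Local Search (GLS). For unknown ARs they give the multi-armed bandit (MAB) algorithm GLS-MAB. Their Theorem 3 asserts that GLS-MAB has regret $O(\sqrt T)$ relative to GLS over $T$ rounds. Does this bound have a simple proof?

For GLS-MAB itself the bound is false, so we cannot prove the theorem as printed. GLS-MAB underestimates the reduction it has already secured. It may therefore accept a borderline agent who brings no benefit and who crowds out a useful, cheaper one. The opposite mistake is nearly harmless, because GLS accepts nobody after a borderline agent. This asymmetry gives both the repair and its proof.

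### Contributions

We assume known CPRs, distinct greedy scores and bounded shortages.

- We prove $O(\sqrt T)$ regret for a modified algorithm, GLS-MAB⁺, with no distributional or margin assumption on the shortages (Theorem 1). The proof is one counting argument and one deterministic comparison with GLS. It does not need unselected agents to be well sampled.
- We show that GLS-MAB can have regret $\Omega(T)$, and $\Omega(\sqrt{T\log T})$ even for uniformly distributed shortages (Theorem 2).
- We prove sublinear bounds for GLS-MAB under additional conditions on the shortages (Theorem 3).

We study regret only. We make no claim about the incentive compatibility of either algorithm.

## Related Work

The model, the benchmark and GLS-MAB are from Jain and Gujar (2020). We also reuse two of their ideas: examining the first agent on which two greedy runs disagree (their Lemma 7), and using the score order to compare earlier and later agents (their Lemma 3). We rely on none of their lemmas. Later work considers multi-unit reductions (Singh et al. 2021) and incentive-dependent responses (Chandlekar, Jain, and Gujar 2023). We know of no other proof or correction of the GLS-MAB bound.

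The closest analysis is that of Li, Hu, and Li (2020), who treat the model without CPRs. Their algorithm ranks agents by upper confidence bounds (UCBs) and uses sample averages to decide when to stop. It has regret $O(\sqrt{T\log T})$ for bounded time-varying targets. Our closing step borrows this use of sample averages. Our division into good and bad rounds follows theirs, and goes back to Auer, Cesa-Bianchi, and Fischer (2002). Without CPRs the greedy set is a prefix of the ranking, so crowding out does not arise.

Running an offline algorithm on UCBs is the approach of Chen, Wang, and Yuan (2013). Regret against a greedy benchmark is studied by Lin, Li, and Chen (2015).

## Mathematical Model

There are $n\ge2$ agents. Agent $j$ has a known CPR $c_j\ge0$ and an unknown AR $p_j\in[0,1]$. Its responses to successive offers are independent Bernoulli$(p_j)$ variables, independent of those of other agents. Let $\bar p_{j,m}$ be the average of its first $m$ responses. For a vector $w$ and a set $S$, write $w(S)=\sum_{j\in S}w_j$ and $S_{<i}=\{j\in S:j<i\}$.

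In round $t$ the company sees a shortage $D_t$, which may depend on the past, and selects a set $S_t$. For a constant $C>0$, the expected loss of a set $S$ is

$$L_t(S)=C\,(p(S)-D_t)^2+C\sum_{j\in S}p_j(1-p_j)+\sum_{j\in S}p_jc_j .$$

Put $a_j=c_j/(2C)$ and $B_t=D_t-\frac12$. We drop the index $t$ within a round. Call $p_j-a_j$ the *score* of agent $j$. Two assumptions hold throughout.

- **Distinct scores.** The smallest difference $\delta$ between two scores is positive. In the notation of Jain and Gujar, $\delta=\Delta/C$, and their analysis divides by $\Delta$. We number the agents in decreasing order of score.
- **Bounded shortages.** The $D_t$ are uniformly bounded. Hence the losses of any two sets in any round differ by at most a constant $M$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance, but not on $T$.

## Perfect Information Setting

Define the *slack* of $j\notin S$ as $g(S,j)=B-p(S)-a_j$. Expanding the square gives

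$$L(S\cup\{j\})=L(S)-2Cp_j\,g(S,j). \tag{1}$$

### Greedy Local Search (GLS) Algorithm

A *scan with weights $w$* starts from $S=\emptyset$ and visits the agents in a prescribed order. It adds $j$ to $S$ if

$$a_j\le B\quad\text{and}\quad w(S)+a_j<B .$$

The first condition is the elimination step of Jain and Gujar. It is redundant when $w\ge0$.

GLS is the scan with weights $p$ in the order $1,\dots,n$. It therefore adds an agent exactly when that agent's slack is positive. Its output $S_t^*$ is the benchmark, and regret is defined by

$$R_t=L_t(S_t)-L_t(S_t^*),\qquad R(T)=\mathbb E\sum_{t=1}^TR_t .$$

## Imperfect Information Setting: Unknown ARs

Both learning algorithms select everyone in round 1. In round $t\ge2$, let $m_j$ be the number of earlier offers to $j$, and put

$$\hat p_j=\bar p_{j,m_j},\qquad \rho_j=\sqrt{2\ln t/m_j},\qquad \hat p_j^\pm=\hat p_j\pm\rho_j .$$

The *UCB order* lists the agents by decreasing $\hat p_j^+-a_j$, with ties broken arbitrarily.

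> **Algorithm 1: GLS-MAB (Jain and Gujar 2020), round $t\ge2$**
>
> Scan in the UCB order with weights $\hat p^-$, and select the resulting set.

> **Algorithm 2: GLS-MAB⁺, round $t\ge2$**
>
> 1. Scan in the UCB order with weights $\hat p^+$, obtaining a set $G$.
> 2. *Closing step.* Find the first $j\notin G$ in the UCB order with $\hat p(G)+a_j<B$. Select $G\cup\{j\}$, or $G$ if there is no such $j$.

Each takes $O(n\log n)$ operations per round, and neither needs to know $T$ or $\delta$.

Call a round $t\ge2$ *$\epsilon$-good* if

$$|\hat p_j-p_j|\le\rho_j\ \text{ for all } j,\qquad\text{and}\qquad 2\rho(S_t)<\epsilon .$$

All other rounds are *$\epsilon$-bad*. The next two lemmas apply to both algorithms.

**Lemma 1** *The expected number of $\epsilon$-bad rounds up to $T$ is at most $b_\epsilon(T)=1+n+8n^3\epsilon^{-2}\ln T$.*

**Proof:** Round 1 contributes 1. Hoeffding's inequality (Hoeffding 1963) states that $\Pr(|\bar p_{j,m}-p_j|>x)\le2e^{-2mx^2}$. By a union bound over $j$ and $m<t$, the first condition fails in round $t$ with probability at most $2nt^{-3}$. These bounds sum over $t\ge2$ to less than $n$.

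If the second condition fails, some selected $j$ has $\rho_j\ge\epsilon/(2n)$, so $m_j\le8n^2\epsilon^{-2}\ln T$. Selecting $j$ increases $m_j$. Each agent therefore accounts for at most $8n^2\epsilon^{-2}\ln T$ such rounds. □

**Lemma 2** *In a $\delta$-good round, each $j\in S_t$ comes after all agents $i<j$ in the UCB order. Consequently, if $G\subseteq S_t$ is the output of the scan, then on reaching any agent $i$ the scan holds a subset of $G_{<i}$. It holds exactly $G_{<i}$ if $i\in G$.*

**Proof:** For $j\in S_t$ and $i<j$,

$$\hat p_j^+-a_j\le p_j-a_j+2\rho_j<p_j-a_j+\delta\le p_i-a_i\le\hat p_i^+-a_i. \qquad\square$$

### Regret Analysis for GLS-MAB⁺

Let $\eta$ be the smallest positive number among $\delta$, the differences $a_i-a_k$, and the products $p_k(a_i-a_k)$. Thus $0<\eta\le\delta$, with no further assumption on the instance.

**Theorem 1** *With distinct scores and any bounded sequence of shortages, GLS-MAB⁺ satisfies*

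$$R(T)\le4Cn\sqrt T+M\,b_\eta(T)=O(\sqrt T).$$

The theorem follows from one deterministic estimate.

**Lemma 3** *In an $\eta$-good round of GLS-MAB⁺, $R_t\le4Ce$, where $e=|\hat p(G)-p(G)|$.*

**Proof:** An agent added in the closing step has slack greater than $-e$. So (1) gives

$$L(S_t)\le L(G)+2Ce. \tag{2}$$

This settles the case $G=S^*$. Otherwise, let $i$ be the smallest agent belonging to exactly one of $G$ and $S^*$, and let $A=G_{<i}=S^*_{<i}$.

If $i\in G$, Lemma 2 gives $p(A)+a_i\le\hat p^+(A)+a_i<B$, so $i\in S^*$ as well. Hence $i\in S^*\setminus G$. The scan rejected $i$ while holding a subset of $A$, so

$$p(A)+a_i<B\le\hat p^+(A)+a_i. \tag{3}$$

Thus $g=g(A,i)$ satisfies $0<g\le2\rho(A)<\eta$. For every $k>i$,

$$g(A\cup\{i\},k)=g-(p_i-a_i)+(p_k-a_k)-p_k\le g-\delta<0 .$$

So GLS accepts nobody after $i$, and

$$S^*=A\cup\{i\},\qquad L(S^*)\ge L(A)-2Cg. \tag{4}$$

By Lemma 2, the scan passes through $A$ on its way to $G$. Since $\hat p^+\ge p$, it adds only agents of positive slack, so its loss never increases. Three cases cover all possibilities.

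1. *$g\le e$.* Then $L(G)\le L(A)\le L(S^*)+2Ce$, and (2) finishes the proof.

2. *$p(G)>p(A)$.* Let $k$ be the first agent with $p_k>0$ that the scan adds after $A$. Then $\hat p^+(A)+a_k<B$, so $a_k<a_i$ by (3). The slack of $k$ when it is added is $g+a_i-a_k$. Therefore
$$L(G)\le L(A)-2Cp_k(a_i-a_k)\le L(A)-2C\eta\le L(S^*),$$
and (2) again finishes the proof.

3. *$g>e$ and $p(G)=p(A)$.* Then $\hat p(G)+a_i\le p(A)+e+a_i<B$, so $i$ qualifies for the closing step. By Lemma 2, that step adds some $j\le i$. Suppose $j<i$. Then $j\notin A$, so GLS rejected $j$, and $p(A)+a_j\ge B$. By (3), $a_j>a_i$, and hence $a_j\ge a_i+\eta$. But now
$$\hat p(G)+a_j\ge\hat p(A)+\eta+a_i>\hat p^+(A)+a_i\ge B,$$
so $j$ does not qualify. Thus $j=i$. The sets $S_t$ and $S^*$ then differ only in agents with zero AR, and $R_t=0$. □

**Proof of Theorem 1:** The $\eta$-bad rounds contribute at most $Mb_\eta(T)$. By Lemma 3, an $\eta$-good round contributes at most $4C\sum_{j\in S_t}|\bar p_{j,m_j}-p_j|$. Each pair $(j,m_j)$ with $j\in S_t$ occurs in only one round. Since $\bar p_{j,m}$ has variance at most $1/(4m)$, the good rounds contribute at most

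$$4C\sum_{j=1}^n\sum_{m=1}^T\mathbb E|\bar p_{j,m}-p_j|\le4Cn\sum_{m=1}^T\frac1{2\sqrt m}\le4Cn\sqrt T. \qquad\square$$

**Remark.** Boundedness is only a convenience here. For $2\le t\le T$, both GLS and GLS-MAB⁺ select nobody if $B_t\le0$, and everybody if $B_t>\max_ja_j+n(1+\sqrt{2\ln T})$. Between these values, (1) gives $R_t=O(\sqrt{\log T})$. So for arbitrary shortages the regret after round 1 is at most $4Cn\sqrt T+O(\log^{3/2}T)$.

### Regret Analysis for GLS-MAB

We now show that a modification is necessary.

**Theorem 2** *Let $C=2$, $c=(1,2,1)$ and $p=(1,1,\frac12)$. The regret of GLS-MAB is*

*(a) $\Omega(T)$ if $D_t=2$ for all $t$, and also if $D_t=2-\frac1{8t}$;*

*(b) $\Omega(\sqrt{T\log T})$ if the $D_t$ are i.i.d. uniform on $[\frac{15}8,2]$.*

The second sequence in (a) produces no exact tie in GLS, so the failure does not come from a tie-breaking convention.

To state what remains true, let $d_t$ be the distance from $D_t$ to the finite set

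$$\Theta=\{\,p(A)+a_i+\tfrac12\;:\;1\le i\le n,\ A\subseteq\{1,\dots,i-1\}\,\}.$$

**Theorem 3** *With distinct scores and bounded shortages, the regret of GLS-MAB is*

*(a) $O(\log T)$ if $d_t\ge\epsilon$ for all $t$ and some fixed $\epsilon>0$, and in particular for every constant shortage outside $\Theta$;*

*(b) $O(\sqrt{T\log T})$ if the $D_t$ are i.i.d. with a bounded density.*

Both theorems rest on the counterpart of (3).

**Lemma 4** *Suppose $S_t\ne S_t^*$ in a $\delta$-good round of GLS-MAB. Let $i$ be the smallest agent belonging to exactly one of these sets, and let $A=(S_t)_{<i}=(S_t^*)_{<i}$. Then $i\in S_t\setminus S_t^*$ and $d_t<2\rho(A)$.*

**Proof:** By Lemma 2, the scan reaches $i$ holding some $H\subseteq A$. If $i\in S_t^*$, then $a_i<B$ and $\hat p^-(H)+a_i\le p(A)+a_i<B$, so $i\in S_t$ as well. Hence $i\in S_t\setminus S_t^*$ and $H=A$. This gives

$$p(A)-2\rho(A)+a_i\le\hat p^-(A)+a_i<B\le p(A)+a_i. \qquad\square$$

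**Proof of Theorem 2:** Here $a=(\frac14,\frac12,\frac14)$, the scores are $\frac34,\frac12,\frac14$, and $\delta=\frac14$. In every case $B\in[\frac{11}8,\frac32]$. So $S^*=\{1,3\}$, and by (1),

$$L(S^*)=L(\{1\})-2\left(B-\tfrac54\right)\le L(\{1\})-\tfrac14 .$$

Consider a $\delta$-good round. If $S_t\ne S^*$, Lemma 4 shows that the first disagreement is at agent 2, so $S_t$ is $\{1,2\}$ or $\{1,2,3\}$. Both $g(\{1\},2)$ and $g(\{1,2\},3)$ are nonpositive. Hence $L(S_t)\ge L(\{1\})$ and $R_t\ge\frac14$.

If instead $S_t=S^*$, then by Lemma 2 the scan rejected agent 2 while holding a subset of $\{1\}$. That subset is nonempty because $a_2<B$. Since $\hat p_1=1$, the rejection means $1-\rho_1+\frac12\ge B$. Therefore

$$2-D_t\ge\rho_1\ge r_t,\qquad\text{where } r_t=\sqrt{2\ln t/t}.$$

So every $\delta$-good round has $R_t\ge0$, and has $R_t\ge\frac14$ if $2-D_t<r_t$. By Lemma 1,

$$R(T)\ge\frac14\sum_{t=2}^T\Pr(2-D_t<r_t)-\left(M+\tfrac14\right)b_\delta(T).$$

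The probability equals $1$ in (a) and $\min\{1,8r_t\}$ in (b). The subtracted term is $O(\log T)$. □

The example also locates the error in the original argument. Lemma 8 of Jain and Gujar (2020) is used to conclude that $S_t^*\subseteq S_t$ once the estimates are accurate. With $D_t=2$, every $\delta$-good round has $S_t=\{1,2\}$, because $\hat p^-(\{1,2\})+a_3>2>B$. But $S_t^*=\{1,3\}$. The respective losses are $3$ and $\frac52$.

**Proof of Theorem 3:** For $\epsilon\le\delta$, Lemma 4 gives

$$S_t=S_t^*\ \text{ in every $\epsilon$-good round with } d_t\ge\epsilon. \tag{5}$$

In (a) we may assume $\epsilon\le\delta$, and then $R(T)\le Mb_\epsilon(T)$.

For (b), let $J$ be the set of agents that GLS selects with positive probability, and let $q>0$ be a lower bound on those probabilities. Since $\Theta$ is finite and the density is bounded, $\Pr(d_t<x)\le Kx$ for some constant $K$ and all $x>0$. Fix $\epsilon\in(0,\delta]$ with $K\epsilon\le q/2$.

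For $j\in J$, the number of rounds $s<t$ with $j\in S_s^*$ and $d_s\ge\epsilon$ is binomial, with mean at least $q(t-1)/2$. By Chebyshev's inequality, it is at least $q(t-1)/4$ except with probability $O(1/t)$. By Lemma 1 and Markov's inequality, at most $q(t-1)/8$ earlier rounds are $\epsilon$-bad, except with probability $O(\log t/t)$. Outside these exceptional events, (5) gives $m_j\ge q(t-1)/8$ for all $j\in J$.

Almost surely $S_t^*\subseteq J$. So outside the same events, Lemma 4 shows that a $\delta$-good round with $S_t\ne S_t^*$ must have

$$d_t<8n\sqrt{\frac{\ln t}{q(t-1)}} .$$

Hence round $t$ is $\delta$-good with $S_t\ne S_t^*$ with probability $O(\sqrt{\log t/t})$. Each such round costs at most $M$. Summing over $t$ and adding $Mb_\delta(T)$ proves (b). □

## Conclusion and Future Work

The $O(\sqrt T)$ regret bound fails for GLS-MAB because a borderline agent can displace a useful one. With known CPRs and distinct scores, the bound holds once the scan uses upper confidence bounds and ends with one decision based on sample averages.

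Two questions remain. The logarithmic term in Theorem 1 depends on $\eta$, which can be smaller than the score gap $\delta$, and we do not know whether $\delta$ alone suffices. We have also not determined whether GLS-MAB⁺ admits payments that elicit the CPRs truthfully.
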